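# Linear Graph Neural Networks Can Fail One Edge Away from Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Neural Network (GNN) may rely on its input graph even when the label depends only on the node features. Bechler-Speicher et al. (2024) proved that a linear GNN trained on regular graphs nevertheless extrapolates to all regular graphs, and argued that being close to regular also helps. We determine how far this guarantee extends in their model: a one-layer, bias-free linear GNN with max-margin weights, and a linear teacher that ignores the graph. Node features are i.i.d., and we take the worst case over their distribution, which may depend on the graph size. On large test graphs whose degrees have coefficient of variation at most $c$, the worst-case additional error is $0$ for $c=0$, is $1/e+\Theta(c^2)$ for $0<c\le1$, and is $1-(2+o(1))(\ln c)/c^2$ as $c\to\infty$. Adding a single edge to a regular graph already costs $1/e-o(1)$. The upper bounds need no moment or margin assumptions, and the bound for small $c$ rests on a sharp anti-concentration inequality for Student's statistic. With two or more linear layers, the error can tend to $1$ while the coefficient of variation tends to $0$.

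## 1 Introduction

In many prediction tasks the input includes a graph that the label does not depend on. Bechler-Speicher et al. (2024) showed that GNNs trained by gradient descent tend to use such a graph anyway. They also found a setting where this is harmless: a linear GNN trained on regular graphs transfers to regular graphs of every degree (their Theorem 3.3). On stars, the same model can have error at least $1/4$ (their Theorem 3.2, whose proof gives $1/2$ in the limit).

Most graphs are neither regular nor stars. For these, their Theorem 3.4 gives a sufficient condition for one example to be classified correctly. They interpret it as saying that extrapolation improves with closeness to regularity, and they go on to rewire graphs so as to lower the coefficient of variation (COV) of the degrees. The condition involves the features of the example, however, and does not say how often it holds.

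We therefore ask what a small COV guarantees by itself. We measure the *extrapolation gap*, which is the error on the test graph minus the error on regular graphs, in the worst case over i.i.d. node features. The table gives the answers for one-layer linear GNNs as the number of nodes $n$ grows.

| Test graph | Worst-case gap |
|---|---|
| Regular (previously known) | $0$ |
| Regular of positive degree, with one edge added or deleted | $1/e+o(1)$ |
| Erdős–Rényi $G(n,1/2)$ | $1/(2e)+o(1)$ |
| COV at most $c$, for $0<c\le 1$ | $1/e+\Theta(c^2)$ |
| COV at most $c$, for $c\to\infty$ | $1-(2+o(1))(\ln c)/c^2$ |
| Star, or unrestricted | $1-\Theta((\ln n)/n)$ |

The guarantee for regular graphs is thus unstable: one edge can cause more error than the $1/4$ stated for stars. A small COV still protects the model, since no i.i.d. feature distribution can push the gap much beyond $1/e$.

Other work on GNN extrapolation studies targets that depend on the graph (Xu et al., 2021; Yehudai et al., 2021). We know of no earlier bound on the gap in terms of the COV alone. Our question reduces to comparing the signs of a weighted and an unweighted sum of the same i.i.d. sample, so it is an optimization over i.i.d. laws of the kind studied by Bellec and Fritz (2024).

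The closest inequality to ours is Theorem 1.8 of Fox, Kwan and Sauermann (2021). It states that a linear combination of independent Bernoulli$(p)$ variables equals a given nonzero value with probability at most $1/e+o(1)$ as $p\to0$. We obtain the same constant for every i.i.d. law, and for a window whose width is set by the sample itself. One step of our proof adapts the chain argument of Erdős (1945). Skewed two-point laws, which drive our examples, are familiar extremal cases (Feige, 2006; Novak, 2020).

**Contributions.** (1) We show that the zero-error guarantee extends to no irregular graph, and that one edge can cost $1/e-o(1)$. (2) We prove matching distribution-free upper bounds for small and large COV, with sharp leading constants. (3) We show that the COV of the degrees gives no such protection for linear GNNs with two or more layers.

## 2 Almost Regular Graphs Break Extrapolation

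This section describes the model and the examples. The proofs are in the Appendix.

### 2.1 Preliminaries

Graphs are simple and undirected, with $n\ge2$ nodes and adjacency matrix $A$. The features $x_1,\dots,x_n\in\mathbb R^d$ are i.i.d. and independent of the graph. Labels come from a *graph-less teacher* $y=\operatorname{sign}(w^*\cdot\sum_i x_i)$, with $\operatorname{sign}(0)=1$.

The student is a linear GNN with $L$ layers and no biases:
$$h_i^{(0)}=x_i,\qquad h_i^{(k)}=W_1^{(k)}h_i^{(k-1)}+W_2^{(k)}\sum_{j\sim i}h_j^{(k-1)} .$$
Its scalar output $f$ is $\sum_i h_i^{(L)}$, optionally followed by a linear readout. We take $L=1$ unless stated otherwise.

Fix $r\ge1$. A training set is any nonempty finite set of $r$-regular examples labeled by the teacher. A *trained GNN* is a KKT point of the problem of minimizing the squared norm of all weights subject to $yf\ge1$ on the training set. Bechler-Speicher et al. use this description of gradient descent; see Soudry et al. (2018) and Lyu and Li (2020) for the convergence results behind it. The next lemma restates their weight-alignment lemma.

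**Lemma 2.1 (Form of the trained model).** *For every trained GNN there is $w\in\mathbb R^d$ such that, on every graph, $f=\sum_i a_i\,(w\cdot x_i)$ with $a=(I+rA)^L\mathbf 1$. For $L=1$, $a_i=1+r\deg(i)$.*

Put $\xi_i=w\cdot x_i$, $S=\sum_i\xi_i$ and $S_a=\sum_i a_i\xi_i$. On every regular graph with $n$ nodes the prediction is $\operatorname{sign}S$, so all these graphs give the same test error $\mathrm{err}_{\rm reg}$. For any test graph $G$,
$$\operatorname{gap}(G):=\mathrm{err}(G)-\mathrm{err}_{\rm reg}\ \le\ \operatorname{flip}(a):=\Pr[\operatorname{sign}S_a\ne\operatorname{sign}S].\tag{1}$$

For a nonzero vector $a\ge0$, let $\bar a$ be the mean of its entries, and let $\operatorname{COV}(a)$ be their population standard deviation divided by $\bar a$. We write $\operatorname{COV}(G)$ for the COV of the degrees, taken to be $0$ for the empty graph. For $L=1$ we have $\operatorname{COV}(a)\le\operatorname{COV}(G)$. The letter $C$ denotes absolute constants, which we do not optimize.

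### 2.2 One Edge Is Enough

All our examples are *marked-node tasks*. Each node is marked independently with probability $p$. Its feature is the scalar $x_i=\mathbf 1[i\text{ is marked}]-t/n$, where $t>0$ is not an integer, and $w^*=1$. The label says whether the number $N$ of marked nodes exceeds $t$.

Fitting even one training example forces $w>0$. Hence every trained GNN has $\mathrm{err}_{\rm reg}=0$, whatever the size of the training set. After rescaling to $w=1$,
$$S=N-t,\qquad S_a=\sum_{i\text{ marked}}a_i-t\bar a.\tag{2}$$

**Theorem 2.2 (Every irregular graph can fail).** *For each $n\ge3$ there are two marked-node tasks with the following property. If a fraction $\beta_-$ of the nodes of $G$ have below-average degree and a fraction $\beta_+$ have above-average degree, then $\mathrm{err}(G)\ge\beta_-/e$ on the first task and $\mathrm{err}(G)\ge\beta_+/e$ on the second.*

*In particular, adding any edge to any regular graph raises the error on the first task from $0$ to at least $(1-2/n)/e$. Deleting any edge does the same on the second task.*

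This exceeds $1/4$ for all $n\ge7$. The first task asks whether any node is marked, and always answering yes has error below $1/e$. One added edge therefore makes a perfect classifier asymptotically no better than a constant.

### 2.3 How Irregularity Affects the Error

Larger deviations from regularity allow larger errors.

**Theorem 2.3 (Lower bounds).** *As $n\to\infty$, there are marked-node tasks and $n$-node graphs $G$ such that:*

*(a) for fixed $0<c\le1$, $\operatorname{COV}(G)\le c$ and $\mathrm{err}(G)\ge(1+c^2/18)/e-o(1)$;*

*(b) for fixed $c>0$ and $M=1+c^2$, $\operatorname{COV}(G)\le c$ and $\mathrm{err}(G)\ge1-(1+\ln M)/M-o(1)$;*

*(c) $G$ is the star and $\mathrm{err}(G)\ge1-O((\ln n)/n)$.*

Part (c) uses the same training and test graphs as the earlier bound of $1/4$. With these features, almost every prediction is wrong.

## 3 Theoretical Analysis

We now show that no i.i.d. features do substantially worse than these examples. Throughout this section $\xi_1,\dots,\xi_n$ are i.i.d. real random variables with an arbitrary law, and $a\ge0$ is any nonzero vector. By (1), the bounds apply in every dimension and to every training set.

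### 3.1 Extrapolation with small COV

Let $V^2=\sum_i(\xi_i-S/n)^2$. Weights with mean $1$ and COV $c$ typically move the sum by at most about $cV$. A sign change therefore needs $|S|$ to be small compared with $V$. The ratio $S/V$ is Student's statistic up to a factor $\sqrt{1-1/n}$, and the following lemma bounds the mass it can place near zero.

**Lemma 3.1 (Anti-concentration of Student's statistic).** *For all $n\ge2$ and $\varepsilon>0$,*
$$\Pr\big[|S|<\varepsilon V\big]\le\frac1e+C\exp(-\varepsilon^{-1/3})+C\frac{\ln^2n}{n}.$$

The constant is optimal. For centered Bernoulli$(1/n)$ variables, $\Pr[S=0<V]=(1-1/n)^{n-1}\ge1/e$.

The proof splits the sample into a bulk and an approximately Poisson number of large values. If the bulk has a non-negligible sum, a cancellation requires a particular positive count of large values, and this has probability at most about $1/e$. The remaining ways to cancel have total probability strictly below $1/e$.

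**Theorem 3.2 (Upper bound for small COV).** *If $\operatorname{COV}(a)\le c$, then*
$$\operatorname{flip}(a)\le\frac1e+C\Big(c^2+\frac{\ln^2 n}{n}\Big).$$

Independence cannot be weakened to exchangeability. If exactly one uniformly random node is marked, the proof of Theorem 2.2 gives error $1-2/n$ from one edge.

### 3.2 Extrapolation with large COV

**Theorem 3.3 (Upper bound for large COV).** *If $1+\operatorname{COV}(a)^2\le M$ and $M$ exceeds an absolute constant, then for every $n$,*
$$\operatorname{flip}(a)\le1-\frac{\ln M-C\sqrt{\ln M\,\ln\ln M}}{M}.$$

The two signs are positively correlated, so they can disagree almost always only if $\operatorname{sign}S$ is almost constant. We prove a converse to Chernoff's bound that turns this into a drift of the truncated summands. A second-moment argument then transfers the drift to $S_a$.

### 3.3 Characterizing the worst case

The *worst-case gap* is the supremum of the gap over dimensions, i.i.d. feature laws, teachers, training sets and trained one-layer GNNs. Let $\mathcal E_n(c)$ be its maximum over $n$-node graphs with $\operatorname{COV}(G)\le c$, so that $\mathcal E_n(0)=0$.

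**Theorem 3.4 (Worst-case extrapolation).** *Both $\liminf_n\mathcal E_n(c)$ and $\limsup_n\mathcal E_n(c)$ are*
$$\frac1e+\Theta(c^2)\quad\text{for }0<c\le1,\qquad\qquad 1-(2+o(1))\frac{\ln c}{c^2}\quad\text{as }c\to\infty .$$
*Moreover, the worst-case gap is:*

*(i) within $O((\ln^2n)/n)$ of $1/e$ on every graph one edge away from a regular graph of positive degree;*

*(ii) $1/(2e)+o(1)$ when the test graph is drawn from $G(n,1/2)$;*

*(iii) $1-\Theta((\ln n)/n)$ on the star, and also when maximized over all $n$-node graphs.*

Bechler-Speicher et al. measured 100% accuracy on $G(20,1/2)$ in their Table 2. By (ii), such behavior cannot be guaranteed from the graph distribution alone.

## 4 Is Low COV Enough for Deeper GNNs?

Theorems 3.2 and 3.3 hold at every depth when the COV is computed from the weighted walk counts $a=(I+rA)^L\mathbf 1$. Beyond one layer, the COV of the degrees cannot be used in its place.

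**Theorem 4.1 (Degree COV fails at depth two).** *For every $L\ge2$ there are marked-node tasks and graphs with $\operatorname{COV}(G)\to0$ on which every trained $L$-layer linear GNN has $\mathrm{err}_{\rm reg}=0$ and $\mathrm{err}(G)\to1$.*

The graph is a long cycle together with a small clique. The clique is too small to affect the variance of the degrees, but its walks of length two overturn the prediction.

## 5 Practical Implications

In this model a low COV limits the error, but making the error small takes an assumption on the features as well. A margin is one such assumption. If the learned scores always satisfy $|S|\ge\gamma V$, inequality (5) below bounds the gap by $2\operatorname{COV}(a)^2/\gamma^2$. Our one-edge example accordingly has a margin that shrinks with $n$. For deeper linear models, the quantity to monitor is the COV of the walk counts.

These results do not conflict with the reported gains from COV reduction. Those experiments use nonlinear networks and rewire the training graphs as well.

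## 6 Future Work

We have not determined the worst-case gap at intermediate $c$, or the coefficient of $c^2$ near zero. Our upper bounds use linearity and regular training graphs, and it is open what replaces them without these assumptions. It would also be useful to test rewiring rules that balance walk counts.

## 7 Conclusion

For one-layer linear GNNs trained on regular graphs, with i.i.d. features and a linear graph-less teacher, regular graphs are the only test graphs with a distribution-free guarantee of zero gap. On large graphs, the worst-case gap jumps to $1/e$ after one edge, exceeds $1/e$ by order $c^2$ at small COV $c$, and approaches $1$ at the rate $2(\ln c)/c^2$.

## A Proofs

Besides the Markov, Chebyshev and Chernoff bounds, we use four known results.

- **Harris (1960).** Two events that are both increasing, or both decreasing, in a family of independent real variables are nonnegatively correlated.
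- **Le Cam (1960).** The total variation distance between $\mathrm{Bin}(n,\lambda/n)$ and $\mathrm{Poi}(\lambda)$ is at most $\lambda^2/n$.
- **Berry–Esseen.** For i.i.d. centered $X_i$ with total variance $\sigma^2>0$, the distribution function of $\sum X_i/\sigma$ is uniformly within $\sum\mathbb E|X_i|^3/\sigma^3$ of the standard normal one.
- **Feige (2006).** If $X$ is a finite sum of independent nonnegative variables, each with mean at most $1$, then $\Pr[X<\mathbb EX+1]\ge1/13$.

### A.1 Proof of Lemma 2.1

On an $r$-regular graph,
$$\sum_ih_i^{(k)}=(W_1^{(k)}+rW_2^{(k)})\sum_ih_i^{(k-1)}.$$
So on each training example, the gradient of $f$ in $W_2^{(k)}$ is $r$ times its gradient in $W_1^{(k)}$. At a KKT point the weights are a linear combination of these gradients, and hence $W_2^{(k)}=rW_1^{(k)}$. On an arbitrary graph, layer $k$ then multiplies the matrix of node representations by $I+rA$ on the left and by $W_1^{(k)\top}$ on the right. Pooling gives the claim. ∎

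### A.2 Proof of Theorem 2.2

Take $p=1/n$. Let $t=1-n^{-2}$ in the first task and $t=1+n^{-2}$ in the second. We may assume that $G$ is irregular, so $\bar a<1+r(n-1)\le rn$. A degree that differs from the average differs from it by at least $1/n$. For such a node $i$,
$$|a_i-\bar a|\ge r/n>\bar a/n^2 .$$

Suppose $i$ is the only marked node. If its degree is below average, (2) gives $S>0>S_a$ in the first task. If it is above average, (2) gives $S<0<S_a$ in the second. These events are disjoint for different $i$, and each has probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$.

Adding an edge to a regular graph leaves $n-2$ nodes below average. Deleting one leaves $n-2$ nodes above average. ∎

### A.3 Proof of Theorem 2.3

**(a)** Let $q=c^2/6$ and fix an even integer $D>2/q$. Let $G$ be the disjoint union of $\lfloor qn\rfloor$ isolated nodes, a $4D$-regular graph on $\lfloor qn/2\rfloor$ nodes, and a $D$-regular graph on the rest. Circulant graphs provide these for large $n$. The mean degree tends to $D(1+q/2)$, and the mean of $(\deg(i)-D)^2$ is at most $5.5qD^2$. So $\operatorname{COV}(G)\le c$ for large $n$.

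Since $rDq/2>1$, eventually $\bar a>2+rD$. Take $p=1/n$ and $t<1$ with $t\bar a>2+rD$. By (2), the model errs in two disjoint cases:

- Exactly one node is marked, and its degree is at most $D$. This has limiting probability $(1-q/2)/e$.
- Exactly two nodes are marked, with degrees $0,0$ or $0,D$. This has limiting probability $\big(q^2+2q(1-\tfrac32q)\big)/(2e)=(q-q^2)/e$.

As $q\le1/6$, the total is $(1+q/2-q^2)/e\ge(1+q/3)/e=(1+c^2/18)/e$.

**(b)** Let $G$ be a clique on $k=\lceil n/M\rceil$ nodes together with isolated nodes. Then $\operatorname{COV}(G)^2=n/k-1\le c^2$ and $\bar a\to\infty$. Take $p=(\ln M)/n$ and $t=1/2$. The model errs if no clique node is marked and $1\le N<\bar a/2$. The probability of this tends to
$$e^{-(\ln M)/M}-1/M\ \ge\ 1-(1+\ln M)/M .$$

**(c)** Take a half-integer $t\in[90\ln n,\,90\ln n+1]$ and $p=1.2t/n$. Leaves have weight $1+r$, while $\bar a\ge1+1.9r\ge1.45(1+r)$ for $n\ge20$. So the model errs if the center is unmarked and $t<N<1.4t$. By Chernoff's bound, this fails with probability at most $p+2e^{-t/90}=O((\ln n)/n)$. ∎

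### A.4 Proof of Lemma 3.1

**Lemma A.1.** *Let $Z$ be the sum of the points of a Poisson process on $(0,\infty)$ with total intensity at most $K$. For all $t,u>0$,*
$$\Pr\big[t\le Z\le(1+u)t\big]\le 1/e+\Pr[\mathrm{Poi}(K)\ge1/u].$$

*Proof.* Call a point big if it exceeds $ut$. Except with probability at most $\Pr[\mathrm{Poi}(K)\ge1/u]$, there are fewer than $1/u$ other points, so their sum $z$ is less than $t$. Condition on such an outcome.

The big points are independent of the others. They can be generated as the first $N'$ terms of an infinite i.i.d. sequence, with $N'$ an independent Poisson variable. Condition on the sequence as well. Its partial sums grow by more than $ut$ at each step. So at most one index $k$ puts $z$ plus the $k$-th partial sum in $[t,(1+u)t]$, and $k\ge1$ because $z<t$. For every Poisson mean, $\Pr[N'=k]\le k^ke^{-k}/k!\le1/e$. ∎

We prove that for all $R>0$,
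$$\Pr[|S|<V/R^3]\le1/e+C(e^{-R}+R^2/n).\tag{3}$$
Lemma 3.1 follows by taking $R=\min(\varepsilon^{-1/3},\ln n)$.

Fix $K=2\cdot10^6$. We may assume that $R$ and $n/R^2$ exceed any given absolute constant, since otherwise (3) is trivial for large $C$. Call a probability *negligible* if it is $O(e^{-R}+R^2/n)$. The event in (3) is open, so by adding vanishing Gaussian noise we may assume that the law has no atoms.

**Step 1: Splitting the sample.** Let $m$ be a median of $\xi_1$, and let $\zeta=\xi_1-m$. The function $\tau\mapsto n\,\mathbb E\min(\zeta^2/\tau^2,1)$ is continuous on $(0,\infty)$, with limits $n$ and $0$. The event is invariant under scaling, so we may assume
$$n\,\mathbb E\min(\zeta^2,1)=K .$$
Put $\lambda=n\Pr[|\zeta|>1]\le K$. Take the following variables, all independent:

- $N\sim\mathrm{Bin}(n,\lambda/n)$;
- $\omega_1,\omega_2,\dots$, distributed as $\zeta$ given $|\zeta|>1$ (not needed if $\lambda=0$);
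- $\eta_1,\dots,\eta_n$, distributed as $\zeta$ given $|\zeta|\le1$.

Up to order, the values $\xi_i-m$ have the law of $\omega_1,\dots,\omega_N,\eta_{N+1},\dots,\eta_n$. Also
$$K-\lambda\ \le\ n\,\mathbb E\eta_1^2=\frac{K-\lambda}{1-\lambda/n}\ \le\ K .$$
Define $B=nm+\sum_{j\le n}\eta_j$, $Z=\sum_{j\le N}\omega_j$ and $H=\max_{j\le N}|\omega_j|$, with $H=0$ if $N=0$. Then $B$ is independent of $(N,Z,H)$, and
$$S=B+Z-\sum_{j\le N}\eta_j,\qquad V^2\le\sum_i(\xi_i-m)^2\le\sum_{j\le n}\eta_j^2+NH^2 .$$

Each of the following fails with negligible probability:
$$N\le R,\qquad\sum_{j\le n}\eta_j^2\le R,\qquad|B-\mathbb EB|\le R,\qquad\Big|\sum_{j\le N}\eta_j\Big|\le\frac1R .$$
For the first three, $\mathbb Ee^X\le e^{2K}$ when $X$ is $N$, $\sum\eta_j^2$ or $\pm(B-\mathbb EB)$. This follows from $e^x\le1+2x$ on $[0,1]$ and $e^x\le1+x+2x^2$ on $[-2,2]$. For the last, the sum has second moment at most $\mathbb EN^2\,\mathbb E\eta_1^2=O(1/n)$.

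When all four hold, $|S|<V/R^3$ implies the event
$$F=\{\,|B+Z|\le2/R+H/R^2\,\}.$$
It remains to bound $\Pr[F]$. By Le Cam's bound we may take $N\sim\mathrm{Poi}(\lambda)$ at negligible cost. Then $Z=Z_+-Z_-$, where $Z_+$ and $Z_-$ sum the magnitudes of the positive and negative $\omega_j$. They are independent, and Lemma A.1 applies to each.

**Step 2: Two cancellation bounds.** Let $h=3/R$.

*Claim 1. For every real $b$, $\Pr[N\ge1,\ |b+Z|\le hH]\le1/e+O(e^{-R})$.*

Suppose $b\le0$. The other case follows by exchanging $Z_+$ and $Z_-$. Condition on the negative points, and put $t=Z_--b\ge Z_-$. On the event, $0<H\le\max(Z_+,t)$, so $|Z_+-t|\le h\max(Z_+,t)$. Hence $t>0$ and
$$(1-h)t\le Z_+\le t/(1-h).$$
Since $(1-h)^{-2}\le1+3h$, Lemma A.1 bounds the probability by $1/e+\Pr[\mathrm{Poi}(K)\ge R/9]$. The last term is at most $e^{-R}\,\mathbb Ee^{9\,\mathrm{Poi}(K)}=O(e^{-R})$.

*Claim 2. $\Pr[N\ge1,\ |Z|\le2hH]\le0.35$.*

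On this event $Z_+$ and $Z_-$ are both positive, and $|\ln Z_+-\ln Z_-|\le-\ln(1-2h)\le3h$. Cut the real line into cells of length $\sqrt h$, with an independent uniform offset. Given the event, the two logarithms share a cell with probability at least $1-3\sqrt h$.

Now fix the offset. For large $R$, Lemma A.1 shows that each logarithm lies in any one cell with probability at most $0.37$. By convexity, numbers in $[0,0.37]$ with sum at most $1$ have sum of squares at most $2(0.37)^2+(0.26)^2=0.3414$. By independence and Cauchy–Schwarz, the logarithms share a cell with probability at most $0.3414$. So the event has probability at most $0.3414/(1-3\sqrt h)\le0.35$.

**Step 3: Combining the bounds.** On $F$, either $N=0$ and $|B|\le h$, or $H>1$ and $|B+Z|\le hH$. Claim 1 therefore gives
$$\Pr[F\mid B]\le1/e+O(e^{-R})\quad\text{whenever }|B|>h.\tag{4}$$

*Case 1: $\lambda\ge5$.* If $|B|\le h$, then $F$ implies either $N=0$ or the event of Claim 2. So $\Pr[F\mid B]\le e^{-5}+0.35<1/e$. Together with (4), this proves (3).

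*Case 2: $\lambda<5$ and $|\mathbb EB|>2R$.* Then $|B|>h$ except with negligible probability, and (4) proves (3).

*Case 3: $\lambda<5$ and $|\mathbb EB|\le2R$.* Except with negligible probability, $|B|\le3R$. If also $H>R^2$, then $|B|\le hH$, and $F$ implies the event of Claim 2. If $H\le R^2$, then $F$ implies $|B+Z|\le2$.

Since $m$ is a median, $\eta_1$ takes each sign with probability at most $\frac12(1-\lambda/n)^{-1}\le\frac34$. Applying Cauchy–Schwarz to its positive and negative parts gives $(\mathbb E\eta_1)^2\le\frac34\mathbb E\eta_1^2$. Hence $\sigma^2:=\operatorname{Var}B\ge(K-5)/4$. Because $|\eta_j-\mathbb E\eta_j|\le2$, Berry–Esseen gives, conditionally on $Z$,
$$\Pr[|B+Z|\le2]\le\frac4{\sqrt{2\pi}\,\sigma}+\frac4\sigma<0.01 .$$
So $\Pr[F]$ is at most $0.36<1/e$ plus a negligible term. ∎

### A.5 Proof of Theorem 3.2

We may assume $c>0$ and $\bar a=1$. Then $S_a=S+T$ with $T=\sum_i(a_i-1)\xi_i$. A flip requires $T\ne0$ and $|T|\ge|S|$.

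Permute the sample uniformly at random, which preserves its law. Given the unordered sample, $T$ has mean zero and variance
$$\frac{V^2}{n-1}\sum_i(a_i-1)^2\le2c^2V^2 .$$
By Chebyshev's inequality, the conditional probability of a flip is at most
$$U=\min(1,\,2c^2V^2/S^2),\tag{5}$$
where $U=0$ if $V=0$, and $U=1$ if $S=0<V$. By Lemma 3.1,
$$\mathbb EU=\int_0^1\Pr\big[|S|<c\sqrt{2/u}\;V\big]\,du\le\frac1e+C\frac{\ln^2n}n+C\int_0^\infty e^{-(u/(2c^2))^{1/6}}du .$$
The last integral equals $2\cdot6!\,c^2$. ∎

### A.6 Proof of Theorem 3.3

Normalize $\bar a=1$, so that $\sum a_i^2\le nM$. Write $\Lambda=\ln M$, $s=\sqrt{\Lambda\ln\Lambda}$ and $\alpha=1-\operatorname{flip}(a)$. We must show $\alpha\ge(\Lambda-O(s))/M$.

Our sign function is right-continuous. By adding vanishing positive uniform noise to each $\xi_i$, we may therefore assume that the law has a density. We may also assume $\alpha<\Lambda/M$.

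**Step 1: Reductions.** The average of $S_a$ over the $n$ cyclic shifts of the sample is $S$, so some shift has the same sign as $S$. Thus $\alpha\ge1/n$, and $n>M/\Lambda$.

After negating the sample if necessary, $\Pr[S_a<0]\ge1/2$. Let $\delta=\Pr[S<0]$. Harris's inequality gives
$$\delta\le2\alpha\le2\Lambda e^{-\Lambda},\qquad\alpha\ge(1-\delta)\Pr[S_a>0].\tag{6}$$

Choose $\ell$ with $\Pr[\xi_1\le\ell]=1/(\Lambda n)$. All the $\xi_i$ exceed $\ell$ with probability at least $1-1/\Lambda>1/2$. Since $\Pr[S_a<0]\ge1/2$, this forces $\ell<0$.

Let $Y_i=\max(\xi_i,\ell)$. The function $\theta\mapsto\mathbb Ee^{-\theta Y_1}$ is finite and continuous on $[0,\infty)$, and it tends to infinity. Let $\theta$ be a minimizer and let $\varphi\le1$ be the minimum.

**Step 2: A converse to Chernoff's bound.** We claim that
$$\varphi^n\le e^{-\Lambda+O(s)}.\tag{7}$$
We may assume $\varphi^n\ge e^{-\Lambda}$, so that $1-\varphi\le\Lambda/n\le1/2$. Put $T=Y_1+\dots+Y_{n-1}$. We bound $\Pr[T<|\ell|]$ from both sides.

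*Upper bound.* Let $J$ count the indices $i\le n$ with $Y_i=\ell$, and let $k=\lceil\Lambda\rceil$. By symmetry and the inequality $S\le\sum_iY_i$,
$$\frac1\Lambda\Pr[T<|\ell|]=\mathbb E\Big[J\,\mathbf 1\Big\{\sum_iY_i<0\Big\}\Big]\le k\delta+\mathbb E[J\,\mathbf 1\{J>k\}].$$
The last term equals $\Lambda^{-1}\Pr[\mathrm{Bin}(n-1,\frac1{\Lambda n})\ge k]$, which is at most $\Lambda^{-k-1}\le e^{-\Lambda}$. With (6), this gives
$$\Pr[T<|\ell|]=O(\Lambda^3e^{-\Lambda}).$$

*Lower bound.* Under a measure $Q$, let the $Y_i$ be i.i.d. with their law reweighted by $e^{-\theta y}/\varphi$. Minimality gives $\mathbb E_QY_1\le0$, with equality if $\theta>0$. Feige's inequality, applied to the variables $1+Y_i/|\ell|$, gives
$$Q[T<|\ell|]\ge1/13 .$$

We next show $\mathbb E_Q(\theta T)^2=O(s^2)$. This is trivial if $\theta=0$, so let $\theta>0$ and $u=\theta|\ell|$. Since $\mathbb E_QY_1=0$,
$$\mathbb E\big[1-(1+\theta Y_1)e^{-\theta Y_1}\big]=1-\varphi\le\Lambda/n .$$
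The integrand is nonnegative. Keeping only the atom at $\ell$ gives $1+(u-1)e^u\le\Lambda^2$, so $u\le2\ln\Lambda$.

For $y\ge-u$ we have $y^2\le(2+u)(e^y-1-y)$. For $y\ge0$ this follows from the Taylor series, and for $y=-v<0$ it follows from $e^{-v}\ge(2-v)/(2+v)$. Therefore
$$\mathbb E_Q(\theta T)^2\le n(2+u)\big(\mathbb E_Qe^{\theta Y_1}-1\big)=n(2+u)\frac{1-\varphi}{\varphi}=O(s^2).$$

By Chebyshev's inequality, $Q[\theta T<-Cs]\le1/26$ for a suitable $C$. Changing measure back,
$$\Pr[T<|\ell|]=\varphi^{n-1}\,\mathbb E_Q\big[e^{\theta T}\mathbf 1\{T<|\ell|\}\big]\ge\varphi^ne^{-Cs}/26 .$$
The two bounds prove (7). In particular, $\theta>0$.

**Step 3: Transfer to the weighted sum.** Let $\xi_i'$ be i.i.d. with the law of $\xi_1$ given $\xi_1>\ell$, and let $\rho=1-\mathbb Ee^{-\theta\xi_1'}$. As $\xi_1'$ stochastically dominates $Y_1$, we have $\rho\ge1-\varphi$. By (7), the inequality $1-e^{-x}\ge x-x^2/2$, and $n>M/\Lambda$,
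$$n\rho\ge\Lambda-O(s).$$

Put $g_i=1-e^{-\theta\xi_i'/2}$, so that $g_i\le\theta\xi_i'/2$. Its mean $\mu$ satisfies $\mu\ge1-\sqrt{1-\rho}>0$. Since $(\mu-\rho)^2\ge0$,
$$\mathbb Eg_i^2=2\mu-\rho\le\mu^2/\rho .$$
The sum $\Gamma=\sum a_ig_i$ thus has mean $n\mu>0$ and second moment at most $n^2\mu^2+nM\mu^2/\rho$. By Cauchy–Schwarz,
$$\Pr\Big[\sum_i a_i\xi_i'>0\Big]\ge\Pr[\Gamma>0]\ge\frac{(\mathbb E\Gamma)^2}{\mathbb E\Gamma^2}\ge\frac{n\rho}{n\rho+M}\ge\frac{\Lambda-O(s)}{M+\Lambda}.$$
Undoing the conditioning and using (6),
$$\alpha\ge\Big(1-\frac{2\Lambda}M\Big)\Big(1-\frac1\Lambda\Big)\frac{\Lambda-O(s)}{M+\Lambda}\ge\frac{\Lambda-O(s)}M .\qquad∎$$

### A.7 Proof of Theorem 3.4

The estimates for $\mathcal E_n(c)$ follow from (1) and Theorems 2.3, 3.2 and 3.3.

For (i), the degrees have variance at most $2/n$ and mean at least $1-2/n$, so $\operatorname{COV}(G)^2=O(1/n)$. Apply Theorems 2.2 and 3.2.

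For (iii), every nonzero $a\ge0$ satisfies $1+\operatorname{COV}(a)^2\le n$. Apply Theorem 2.3(c), and Theorem 3.3 with $M=n$.

For (ii), let $\bar d$ be the mean degree. Complementing the graph preserves $G(n,1/2)$ and negates every $\deg(i)-\bar d$. Given the edges that avoid node $1$, at most one value of $\deg(1)$ makes it equal to $\bar d$. So $\Pr[\deg(1)=\bar d]=O(n^{-1/2})$, and $\Pr[\deg(1)<\bar d]\to1/2$. The first task of Theorem 2.2 then has error at least $1/(2e)-o(1)$.

Conversely, fix the features and write
$$S_a=\bar aS+r\sum_i(\deg(i)-\bar d)\xi_i .$$
The last sum is symmetric about zero. A flip requires it to be negative if $S\ge0$, and positive if $S<0$. So the conditional probability of a flip is at most $1/2$.

The law of the graph is invariant under relabeling, so the argument for (5) also bounds this conditional probability by $2\,\mathbb E[\operatorname{COV}(a)^2]/\varepsilon^2$ whenever $|S|\ge\varepsilon V$. With probability $1-o(1/n)$ all degrees are within $n^{2/3}$ of $n/2$, and $\operatorname{COV}(a)^2\le n$ always. Hence $\mathbb E\operatorname{COV}(a)^2\to0$. For fixed $\varepsilon$, the gap is therefore at most
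$$\tfrac12\Pr[|S|<\varepsilon V]+o(1),$$
uniformly over feature laws. Apply Lemma 3.1, and let $n\to\infty$ and then $\varepsilon\to0$. ∎

### A.8 Proof of Theorem 4.1

Let $n=D^4$ with $D\to\infty$. Let $G$ be the disjoint union of a clique on $D$ nodes and a cycle on the rest. Its degrees have mean at least $2$ and variance at most $D^3/n=1/D$, so $\operatorname{COV}(G)\to0$.

Divide $a$ by $(1+2r)^L$. Cycle nodes then have weight $1$, and for $D\ge3$ clique nodes have weight
$$\beta=\Big(\frac{1+r(D-1)}{1+2r}\Big)^L\ge\frac{D^2}9 .$$
Take $p=D^{-3/2}$, and let $t$ be a half-integer within $1$ of $D^{5/2}-D^{4/3}$. The count $N$ has mean $D^{5/2}$ and variance at most $D^{5/2}$. By Chebyshev's inequality, $0<S<2D^{4/3}$ with probability $1-O(D^{-1/6})$. With probability at least $1-D^{-1/2}$, no clique node is marked. When both events hold,
$$S_a=S-(\beta-1)\frac{Dt}n\le2D^{4/3}-(1-o(1))\frac{D^{3/2}}9<0$$
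for large $D$. The label is then positive and the prediction is negative. ∎
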